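# The Price of Adaptive Step Sizes for Non-convex Stochastic Optimization under Relaxed Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Crawshaw and Liu (2025) showed that three variants of AdaGrad have complexity at least quadratic in the problem parameters under $(L_0,L_1)$-smoothness. Tuned SGD with clipping needs only $T_*=\Delta(L_0+L_1\epsilon)\sigma^2\epsilon^{-4}$ queries, where $\Delta$ is the initial gap, $\sigma^2$ the noise variance and $\epsilon$ the target gradient norm. We prove that a quadratic dependence is unavoidable for *every* deterministic step size rule that is not told the smoothness constants. A rule that solves one smoothness class in $N$ queries needs $\Omega(T_*^2/N)$ queries on any other. The rule may use the whole gradient history, coordinate-wise step sizes and momentum bounded away from one, so the result covers Adam with any learning rate schedule. Randomized rules obey the same bound up to $\sigma^4\epsilon^{-4}$ queries, and we give a randomized rule that breaks it beyond that point. These results determine the price of adaptivity. If $L_0$ is only known to lie in $[\ell,\kappa\ell]$ and $\epsilon$ is small, the best possible overhead over tuning is $\Theta(\sqrt\kappa)$ for deterministic rules and $\Theta(\min\{\sqrt\kappa,\,1+(\sigma^2/(\Delta\ell))^{1/3}\})$ for randomized rules.

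## 1 Introduction

Adaptive optimizers such as AdaGrad (Duchi et al., 2011) and Adam (Kingma and Ba, 2015) compute their step sizes from observed gradients, in the hope that the user need not know the curvature of the objective. Relaxed smoothness (J. Zhang et al., 2020), which lets the curvature grow with the gradient norm, is a standard model in which to test this hope.

The known guarantees for AdaGrad have the optimal exponent in $\epsilon$, but are polynomials of degree at least two in the problem parameters. Crawshaw and Liu (2025) proved that this cannot be repaired for three variants of AdaGrad, and asked whether other methods, such as Adam, behave differently. Linear dependence is attained by clipping (B. Zhang et al., 2020) and by a scalar version of Adam (Wang et al., 2024), but with hyperparameters computed from the smoothness constants. That is the information an adaptive method is supposed to do without. We therefore ask:

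> ***Can any step size rule avoid a higher-order polynomial complexity without being told the smoothness constants?***

For deterministic rules the answer is no. For randomized rules it depends on the noise level, and we locate the threshold. Table 1 compares our bounds with earlier ones.

**Table 1.** Dominating terms of the complexity. Here $T_*=\Delta(L_0+L_1\epsilon)\sigma^2\epsilon^{-4}$, $T_\sigma=\sigma^4\epsilon^{-4}$, and $\eta$ is the step size coefficient of AdaGrad-Norm. In the last three rows, $N$ is the number of queries that the same rule needs on an easier class.

| Method | Complexity | Stochasticity |
|---|---|---|
| Tuned clipping (B. Zhang et al., 2020) | $O(T_*)$ | Bounded-Noise |
| AdaGrad-Norm, $L_1=0$ (Attia and Koren, 2023) | $\tilde O((\Delta/\eta+\eta L_0+\sigma)^2\sigma^2\epsilon^{-4})$ | Bounded-Noise |
| Grid search, $L_1=0$ (Attia and Koren, 2024) | $\tilde O(T_*)$ | Bounded-Noise |
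| Decorrelated AdaGrad-Norm (Crawshaw and Liu, 2025) | $\Omega(\Delta^2L_1^2\sigma^2\epsilon^{-4})$ | Bounded-Noise |
| **Every deterministic rule (Theorem 1)** | $\Omega(T_*^2/N)$ | Bounded-Noise |
| **Every randomized rule (Theorem 3)** | $\Omega(\min\{T_*^2/N,\ T_\sigma\})$ | Bounded-Var |
| **A randomized rule (Theorem 4)** | $O(N+T_*+T_*\sqrt{T_\sigma/N})$ | Bounded-Var |

We prove four results.

1. Theorem 1 shows that, for any deterministic rule, the product of its complexities on two classes is at least of the order of the squared tuned complexity of the harder class.
2. Theorem 2 concerns deterministic rules that know neither $\Delta$ nor $L_0$. If the dominating term has degree $p$ in $\Delta$ and degree $q$ in $L_0$, then $q\ge2$ and $1/p+1/q\le1$. Every conjugate pair with $q>2$ is attained.
3. Theorem 3 extends Theorem 1 to randomized rules, up to $T_\sigma$ queries.
4. Theorem 4 gives upper bounds under relaxed smoothness, from which Corollary 1 obtains the price of not knowing $L_0$ up to constant factors.

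Sections 2 and 3 cover earlier work and definitions. Sections 4 to 6 state the results and outline their proofs, and Section 7 discusses their scope. Full proofs are in the appendices.

## 2 Related Work

**Relaxed Smoothness.** Clipping was analyzed under this condition by J. Zhang et al. (2020), B. Zhang et al. (2020) and Koloskova et al. (2023). Liang and Luo (2026) study the oracle complexity of the stochastic problem. Hübler et al. (2024) show that normalized SGD with momentum converges without knowing the parameters, at a cost exponential in $L_1$.

**Adaptive Gradient Methods.** Guarantees for AdaGrad-Norm appear in Ward et al. (2020), Attia and Koren (2023) and Wang et al. (2023). For smooth objectives, Attia and Koren (2024) and Khaled and Jin (2024) match tuned SGD up to logarithms by restarting it with different step sizes. Attia and Koren also ask how self-tuning methods compare with such a search. Carmon and Hinder (2024) introduced the price of adaptivity and bounded it for convex problems.

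**Lower Bounds.** Arjevani et al. (2023) proved that $\Delta L_0\sigma^2\epsilon^{-4}$ is optimal in the smooth case. Crawshaw and Liu (2025) and Vaswani et al. (2026) give lower bounds for particular families of adaptive methods under non-uniform smoothness. Chewi et al. (2023) separate deterministic from randomized algorithms in one dimension without noise.

Our closest predecessor is Drori and Shamir (2020). They inject noise along a new coordinate at every step, and raise the objective along that coordinate without changing its gradient at the iterates. This gives the tuned lower bound for deterministic scalar step sizes that depend on norms and inner products. Crawshaw and Liu adapted the construction to AdaGrad. We use the same mechanism to compare two classes, and extend it to general history-dependent, coordinate-wise and random step sizes with momentum.

## 3 Problem Statement

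### 3.1 Optimization Objectives

An instance consists of a differentiable $f:\mathbb R^d\to\mathbb R$, in any dimension $d$, and a stochastic gradient $g(x,\xi)$. We use the model of Crawshaw and Liu (2025).

**Assumption 1.** (1) $f(0)-\inf f\le\Delta$. (2) Whenever $\|x-x'\|\le1/L_1$,
$$\|\nabla f(x)-\nabla f(x')\|\le(L_0+L_1\|\nabla f(x)\|)\|x-x'\|.$$
(3) $\mathbb E\,g(x,\xi)=\nabla f(x)$ for all $x$.

**Assumption 2.** For all $x$:

- (Bounded-Noise) $\|g(x,\xi)-\nabla f(x)\|\le\sigma$ almost surely.
- (Bounded-Var) $\mathbb E\|g(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.

The two noise conditions define classes $\mathcal F_{\rm as}(\Delta,L_0,L_1,\sigma)\subset\mathcal F_{\rm var}(\Delta,L_0,L_1,\sigma)$. We call a function $M$-smooth if its gradient is $M$-Lipschitz.

### 3.2 Optimization Algorithms

Fix $\beta\in[0,1)$. A **step size rule** starts from $x_0=0$ and $m_{-1}=0$, receives $g_t=g(x_t,\xi_t)$ with independent $\xi_t$, and sets
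$$m_t=\beta_tm_{t-1}+g_t,\qquad x_{t+1}=x_t-\alpha_t\odot m_t. \tag{1}$$
Here $\beta_t\in[0,\beta]$ and $\alpha_t\in[0,\infty)^d$ are arbitrary measurable functions of $g_0,\dots,g_t$ and a random seed, subject to one symmetry:
$$\alpha_{t,i}=\alpha_{t,j}\quad\text{whenever }|g_{l,i}|=|g_{l,j}|\text{ for all }l\le t. \tag{2}$$
Every scalar step size satisfies (2).

**Deterministic rules.** These use no seed and have strictly positive step sizes. They include AdaGrad, AdaGrad-Norm, their decorrelated variants, RMSProp, AMSGrad, Adam with $\beta_1\le\beta$, and clipped or normalized SGD. Any of these may be combined with a positive learning rate computed from the gradient history.

**Randomized rules.** These may use the seed and may take steps of size zero. A rule that stands still can draw coins from the gradient noise, which is why zero steps belong here. We require that the iterates do not blow up with the dimension alone. That is, for all $t$ and $G$, some finite measurable function of the seed bounds $\|x_t\|$, in every dimension, whenever all gradients have norm at most $G$. The size of this bound does not enter our results.

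### 3.3 Complexity

A point is $\epsilon$-stationary if $\|\nabla f(x)\|<\epsilon$. For a rule $A$, define
$$\mathcal T(A,\mathcal F,\epsilon,\delta)=\sup_{\mathcal F}\ \min\Big\{t\ge1:\ \Pr\big(\min_{l<t}\|\nabla f(x_l)\|<\epsilon\big)>1-\delta\Big\}.$$
We write $\mathcal T(A,\mathcal F)$ when $\delta=1/4$. For a given class, put
$$L=L_0+L_1\epsilon,\qquad T_*=\frac{\Delta L\sigma^2}{\epsilon^4},\qquad T_\sigma=\frac{\sigma^4}{\epsilon^4}.$$
We always assume $\epsilon\le(1-\beta)\sigma/2$, and $\Delta L\ge16\epsilon^2$ for every class considered. The letters $c,C$ denote positive universal constants.

## 4 Deterministic Rules

In the first theorem the rule may know $\Delta$, $\sigma$, $\epsilon$ and the smoothness constants of both classes. It is only denied the knowledge of which class it faces.

**Theorem 1.** *Let $A$ be a deterministic rule, and let $N\ge\sigma^2/\epsilon^2$ be an integer. Suppose $\mathcal T(A,\mathcal F_{\rm as}(\Delta,L_0',L_1',\sigma))\le N$ for some $L_0',L_1'$. Then for all $L_0,L_1$,*
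$$\mathcal T(A,\mathcal F_{\rm as}(\Delta,L_0,L_1,\sigma))\ \ge\ c(1-\beta)^4\,\frac{T_*^2}{N}.$$

Appendix A contains the proof. For fixed $\beta$, there are three consequences.

**(1)** If a rule has complexity $O(\epsilon^{-4})$ on even one class, **its dominating term is at least quadratic in $L_0$.** This applies to Adam under every choice of hyperparameters and schedule made without reference to $L_0$.

**(2)** The dependence on $L_1$ is also quadratic. A rule that is optimal for $L_0$-smooth problems needs $\Omega(\Delta L_1^2\sigma^2/(L_0\epsilon^2))$ queries on $(L_0,L_1)$-smooth ones.

**(3)** The terms $\Delta^2\sigma^2/(\eta^2\epsilon^4)$ and $\eta^2L_0^2\sigma^2/\epsilon^4$ in the guarantee for AdaGrad-Norm have product $T_*^2$. Up to logarithms, **no deterministic rule improves this trade-off.**

Next suppose that $\Delta$ is also unknown. Fix $\sigma$, $L_1$ and $\beta$, let $A_\epsilon$ be a deterministic rule for each $\epsilon$, and set
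$$C_\delta(\Delta,L_0)=\limsup_{\epsilon\to0}\ \frac{\epsilon^4}{\sigma^2}\,\mathcal T(A_\epsilon,\mathcal F_{\rm as}(\Delta,L_0,L_1,\sigma),\epsilon,\delta).$$
The family has *degrees* $(p,q)$, with $p,q>0$, if for every $\delta$ we have $C_\delta(\Delta,1)=O(\Delta^p)$ on $\Delta\ge1$ and $C_\delta(1,L_0)=O(L_0^q)$ on $L_0\ge1$. Tuning to the class would give $(1,1)$.

**Theorem 2.** *If a family of deterministic rules has degrees $(p,q)$, then*
$$q\ge2\qquad\text{and}\qquad\frac1p+\frac1q\le1.$$
*Conversely, every pair with $q>2$ and $1/p+1/q=1$ is attained by clipped SGD with a decaying step size.*

In particular, linear dependence on $\Delta$ rules out every polynomial dependence on $L_0$. The proof is in Appendix B.

### 4.1 Proof Outline

We ignore constants and take $\beta=0$.

**Speed forces long steps.** Feed the rule gradients $-\epsilon u+\zeta_t$, where $u$ is a fixed unit vector and $\zeta_t$ has norm $\sigma$ and a new orthogonal direction each time. A step of length $\rho_t$ lowers the linear objective by $\rho_t\epsilon^2/\sigma$. Descending by $\Delta$ in $N$ steps therefore forces $\sum_{t<N}\rho_t^2\gtrsim\Delta^2\sigma^2/(\epsilon^4N)$.

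**Long steps climb an invisible hill.** We construct an $L$-smooth function $h$ that rises with the step lengths but has zero gradient at every possible iterate. Adding it to the objective changes nothing that the rule observes. The first $N$ steps then raise the gap to $H\asymp L\sum_t\rho_t^2\gtrsim\Delta T_*/N$.

**The descent is slow.** Each later step lowers the objective by at most $\max_\rho(\rho\epsilon^2/\sigma-L\rho^2)\asymp\epsilon^4/(L\sigma^2)$. Losing the height $H$ takes $T_*^2/N$ steps.

For a general rule, the step lengths depend on the noise history. We give each history its own noise direction, so that one function $h$ serves all histories.

## 5 Randomized Rules

A random step can land anywhere on a segment, so the hill cannot be flat at every landing point. The bound nevertheless survives for $T_\sigma$ queries.

**Theorem 3.** *Let $A$ be a randomized rule, and let $N\ge\sigma^2/\epsilon^2$ be an integer. Suppose $\mathcal T(A,\mathcal F_{\rm as}(\Delta,L_0',L_1',\sigma))\le N$ for some $L_0',L_1'$. Then for all $L_0,L_1$,*
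$$\mathcal T(A,\mathcal F_{\rm var}(\Delta,L_0,L_1,\sigma))\ \ge\ c(1-\beta)^4\min\Big\{\frac{T_*^2}{N},\ \frac{\sigma^4}{\epsilon^4}\Big\}.$$

Thus **every rule pays either the square of the smoothness constant or the square of the variance.** This theorem is proved together with Theorem 1 in Appendix A.

### 5.1 Proof Outline

A separable hill would keep a nonzero slope along every coordinate already visited, and these slopes would add up to a large gradient. Instead, the oracle chooses the next noise direction according to the height reached so far. Once the iterate moves in that direction, the direction itself records the height, and the hill no longer needs a slope along older coordinates.

For a hill of height $H$, this keeps $\sum_t\|\nabla h(x_t)\|^2$ of order $LH$. As in Arjevani et al. (2023), an unbiased oracle can conceal a gradient $v$ except with probability about $\|v\|^2/\sigma^2$. The hill therefore stays invisible while $H\lesssim\sigma^2/L$, which corresponds to $T_\sigma$ steps.

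## 6 Matching Upper Bounds

Our rules receive $\Delta,\sigma,\epsilon$ and two positive integers $N,K$. Let $\hat g$ be the projection of $g$ onto the ball of radius $G=20\sigma^2/\epsilon$. The rules work in stages $k=0,1,\dots$ with scalar step sizes $a_k$ and lengths $n_k$:
$$a_0=\frac{\Delta}{16\epsilon^2N},\quad n_0=BN,\qquad a_k=\frac{a_0}{2^{k-1}K},\quad n_k=2^{k-1}K^2BN\quad(k\ge1).$$
The universal constants $B$ and $C_1$ are fixed in Appendix C.

**Rule $A_{\rm det}$.** A round of stage $k$ queries $g$ at the current point $x$ and moves to $x-\frac12a_k\hat g$. Stage 0 has $n_0$ rounds, and stage 1 never ends.

**Rule $A_{\rm rand}$.** A round of stage $k$ queries $g$ at $x$, draws $\theta$ uniformly from $[0,1]$, and moves to $x^+=x-\theta a_k\hat g$. It then queries $g'$ at $x^+$ without moving, and records
$$Z=(1-\theta)\langle g',\hat g\rangle.$$
The stage ends after $n_k$ rounds, or as soon as the sum of its values of $Z$ falls below $-4C_1\sigma^2\sqrt{n_k}$.

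Reducing the step size when consecutive gradients disagree goes back at least to Pflug (1983). Random points on a step were used to estimate changes in $f$ by Cutkosky et al. (2023) and Q. Zhang and Cutkosky (2024), and to adapt learning rates by Jiang et al. (2025).

**Theorem 4.** *Let $\mathcal F=\mathcal F_{\rm var}(\Delta,L_0,L_1,\sigma)$, and suppose $N\ge40\Delta(L_0\sigma+L_1\sigma^2)\epsilon^{-3}$.*

*(a) If $T_*\le KN$, then $\mathcal T(A_{\rm det},\mathcal F)\le C(N+KT_*)$.*

*(b) If $T_\sigma\le K^2N$, then $\mathcal T(A_{\rm rand},\mathcal F)\le C(N+KT_*)$.*

When $N$ is of order $\epsilon^{-4}$, the condition on $N$ holds for all small $\epsilon$. Taking $K=1$ and $N=\lceil T_\sigma\rceil$ in (b) gives complexity $O((\Delta L_0\sigma^2+\sigma^4)\epsilon^{-4})$ without knowledge of $L_0$ or $L_1$. This is linear in $L_0$, which Theorem 1 forbids for deterministic rules.

**Corollary 1.** *Fix $\Delta,\sigma,\ell>0$, $L_1\ge0$ and $\kappa\ge1$, and define the price of a rule as*
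$$\operatorname{Price}(A)=\sup_{L_0\in[\ell,\kappa\ell]}\frac{\mathcal T(A,\mathcal F_{\rm var}(\Delta,L_0,L_1,\sigma))}{T_*}.$$
*For all sufficiently small $\epsilon$, with constants depending only on $\beta$,*
$$\inf_{A\ \rm deterministic}\operatorname{Price}(A)=\Theta(\sqrt\kappa),\qquad
\inf_{A\ \rm randomized}\operatorname{Price}(A)=\Theta\Big(\min\Big\{\sqrt\kappa,\ 1+\Big(\frac{\sigma^2}{\Delta\ell}\Big)^{1/3}\Big\}\Big).$$

The deterministic lower bound already holds for smooth objectives with bounded noise. There, grid search with restarts has price polylogarithmic in $\kappa$ (Attia and Koren, 2024), so it is polynomially better than every deterministic step size rule.

### 6.1 Proof Outline

A stage with a small enough step size finishes in time proportional to the gap it inherits. The task is to bound how much the earlier stages increase that gap. For $A_{\rm det}$, smoothness gives the bound $O(\Delta T_*/N)$. For $A_{\rm rand}$, the quantity $a_kZ$ is an unbiased estimate of the decrease in $f$. The stopping test then limits the expected increase in stage $k$ to $O(a_k\sigma^2\sqrt{n_k})$, and these bounds sum to $O(K\Delta)$ independently of $L_0$. Appendix C gives the details.

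## 7 Discussion and Conclusion

The quadratic dependence of untuned AdaGrad on the smoothness constant is shared by all deterministic step size rules. Steps long enough for an easy problem can raise the objective on a hard one, and such a rule can neither observe nor undo the increase. Random step lengths make the increase observable, but only once enough samples have been collected.

**Limitations.** Our lower bounds apply to one rule used on several classes. Those of Crawshaw and Liu (2025) allow the step size coefficient to be tuned to the class, so neither set of results implies the other. The model (1) excludes function values, restarts and weight decay, and our bounds weaken as $\beta\to1$. The hard instances have very large dimension, and Theorem 3 needs (Bounded-Var) rather than (Bounded-Noise). The rules of Section 6 use $\Delta$ and $\sigma$. When $L_1\epsilon$ dominates $L_0$ and $L_1$ is unknown, we have only lower bounds.

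## Appendix A. Proofs of Theorems 1 and 3

### A.1 Constructing the Objective

The first lemma builds the hill, using the double envelope of Lasry and Lions (1986).

**Lemma 1.** *Let $\lambda,\Gamma>0$, $e\ge0$ and $H\in(0,\infty]$. Let $(z_i,F_i)$ be any nonempty family of points $z_i$ and heights $F_i\ge0$ such that, for all $i,j$,*
$$F_i-F_j\le\min\{\lambda\|z_i-z_j\|^2,\ \Gamma\|z_i-z_j\|\}+e.$$
*Then there is an $8\lambda$-smooth, $2\Gamma$-Lipschitz function $h$ with $0\le h\le H$ such that, for all $i$,*
$$\min\{H,F_i-e\}\le h(z_i)\le F_i,\qquad\|\nabla h(z_i)\|^2\le24\lambda e.$$

*Proof.* Let $\psi(z)=\inf_w\{2\lambda\|z-w\|^2+2\Gamma\|w\|\}$. This Huber function is convex, even and $2\Gamma$-Lipschitz, and $\psi-2\lambda\|\cdot\|^2$ is concave. It satisfies
$$\min\{2\lambda\|z\|^2,\Gamma\|z\|\}\le\psi(z)\le2\lambda\|z\|^2.$$
Define
$$\underline h(z)=\min\Big\{H,\ \inf_j[F_j+\psi(z-z_j)]\Big\},\qquad h(y)=\sup_z\{\underline h(z)-4\lambda\|y-z\|^2\}.$$
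Both functions are $2\Gamma$-Lipschitz, and $0\le\underline h\le h\le H$. The upper bound on $\psi$ gives $h(z_i)\le F_i$.

The function $h+4\lambda\|\cdot\|^2$ is a supremum of affine functions, so it is convex. Also,
$$h(y)-4\lambda\|y\|^2=\sup_z\big\{\underline h(z)-2\lambda\|z\|^2-2\lambda\|z-2y\|^2\big\}.$$
This is concave in $y$, because the expression in braces is jointly concave in $(y,z)$. Hence $h$ is $8\lambda$-smooth.

By convexity,
$$\psi(z-z_i)+\psi(z-z_j)\ge2\psi\big((z_i-z_j)/2\big)\ge F_i-F_j-e.$$
Therefore, for all $z$,
$$h(z)\ge\min\{H,F_i-e\}-2\lambda\|z-z_i\|^2\ge h(z_i)-e-2\lambda\|z-z_i\|^2.$$
The first inequality at $z=z_i$ is the claimed lower bound on $h(z_i)$. Combining the second with smoothness gives $\langle\nabla h(z_i),w\rangle+6\lambda\|w\|^2\ge-e$ for every $w$. Taking $w=-\nabla h(z_i)/(12\lambda)$ proves the gradient bound. ∎

The second lemma makes the objective bounded below. Let $u$ be a unit vector, let $s=\langle x,u\rangle$, and let $y$ be the projection of $x$ onto a subspace orthogonal to $u$.

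**Lemma 2.** *Let $h(y)\ge0$ be $(L/16)$-smooth with $h(0)=0$. If $L_0<L_1\epsilon$, assume also that $\|\nabla h\|\le\Delta L/(32\epsilon)$. Then there is an $(L_0,L_1)$-smooth $f\ge0$ with $f(0)=\Delta$ such that*
$$\nabla f(x)=-\epsilon u+\nabla h(y)\quad\text{on}\quad U=\{x:\ 2\epsilon s\le\Delta+h(y)\}.$$
*In particular, $U$ contains no $\epsilon$-stationary point.*

*Proof.* Put $M=L/16$ and $W=\Delta+h(y)$. In both cases below $\nabla f$ is locally Lipschitz, so it suffices to bound the Hessian almost everywhere.

**Case 1: $L_0\ge L_1\epsilon$.** Let $f=W-\epsilon s$ on $U$ and $f=W^2/(4\epsilon s)$ elsewhere. Outside $U$, write $\tau=W/(2\epsilon s)\in(0,1)$. Then
$$\nabla f=\tau\nabla h-\tau^2\epsilon u,\qquad\nabla^2f=\tau\nabla^2h+\frac\tau W(\nabla h-2\tau\epsilon u)(\nabla h-2\tau\epsilon u)^\top.$$
Values and gradients agree on the boundary, where $\tau=1$. Since $h\ge0$, we have $\|\nabla h\|^2\le2Mh$. Thus $\|\nabla^2f\|\le3M+4\epsilon^2/\Delta\le L/2\le L_0$.

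**Case 2: $L_0<L_1\epsilon$.** Let $f=\Psi(v)$ with $v=W-\epsilon s$. Here $\Psi(v)=v$ for $v\ge\Delta/2$, and $\Psi(v)=\frac\Delta2\exp(2v/\Delta-1)$ otherwise. On $U$ we have $v\ge\Delta/2$. Using $0\le\Psi''\le2\Psi'/\Delta$ and $\epsilon\le\|\nabla v\|\le\epsilon+\|\nabla h\|$,
$$\frac{\|\nabla^2f\|}{\|\nabla f\|}\le\frac M\epsilon+\frac{2\epsilon+2\|\nabla h\|}\Delta\le\frac L{4\epsilon}\le\frac{L_1}2.$$
For $r=\|x-x'\|\le1/L_1$, Grönwall's inequality gives
$$\|\nabla f(x')-\nabla f(x)\|\le(\exp(L_1r/2)-1)\|\nabla f(x)\|\le L_1r\|\nabla f(x)\|.\qquad∎$$

### A.2 The Reference Run

**Coordinates.** Choose an integer $j_0\ge0$ with $\bar\sigma:=2^{j_0}\epsilon\in(\sigma/4,\sigma/2]$. We work in $\mathbb R^{d_0}\times\mathbb R^{d_1}$, where $d_0$ is a sufficiently large power of two and $d_1=4^{j_0}d_0$. Let $u=d_0^{-1/2}(1,\dots,1)$ in the first factor, and let $y$ be the component of $x$ in the second.

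We express $y$ in an orthonormal Hadamard basis, whose vectors have entries $\pm d_1^{-1/2}$. For any such basis vector $w$, all standard coordinates of $-\epsilon u\pm\bar\sigma w$ have the same absolute value.

**Noise.** Fix a horizon $T$. A *block system* is a finite collection of disjoint sets of $n$ Hadamard coordinates, called blocks. Each block has a depth in $\{0,\dots,T\}$, and there is one root of depth $0$. A successor map assigns a block of depth $j+1$ to each pair consisting of a block $v$ of depth $j<T$ and a nonzero vector on $v$.

Write $y_v$ for the restriction of $y$ to $v$. If there is a unique deepest block $v$ with $y_v\ne0$, and its depth is below $T$, the *active block* at $x$ is the successor of $(v,y_v)$. Otherwise it is the root. The noise $\zeta(x,\xi)$ is $\pm\bar\sigma$ times a basis vector of the active block, with sign and index uniformly random.

**The run.** The *reference run* is the trajectory of $A$ when it receives $g_t=-\epsilon u+\zeta(x_t,\xi_t)$ for $t<T$. By (2), all entries of $\alpha_t$ are equal. Let $\rho_t$ be $\bar\sigma$ times their common value. Since $|\langle m_t,u\rangle|\le\epsilon/(1-\beta)$,
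$$\epsilon s_t\le\mu\sum_{l<t}\rho_l,\qquad\mu:=\frac{\epsilon^2}{(1-\beta)\bar\sigma}. \tag{3}$$

Let $\mathcal F'$ be a bounded-noise class with gap $\Delta'$ and noise level $\sigma$. Lemma 2 with $h=0$, together with the oracle $\nabla f+\zeta$, gives an instance of $\mathcal F'$. On it, $A$ follows the reference run and finds no $\epsilon$-stationary point until $2\epsilon s_t>\Delta'$. So for every block system,
$$\mathcal T(A,\mathcal F',\epsilon,\delta)\le N\le T\quad\Longrightarrow\quad\Pr\Big(\sum_{l<N}\rho_l\ge\frac{\Delta'}{2\mu}\Big)>1-\delta. \tag{4}$$

**Geometry.** Call a run *clean* if the noise never hits the same Hadamard coordinate twice. Consider a prefix of a clean run, ending at $y$. List its positive values of $\rho_l$ as $r_0,\dots,r_{k-1}$, and put $r_j=0$ for $j\ge k$. Let $v_j$ be the block active after $j$ positive steps.

A coordinate that is hit enters the momentum with magnitude $\bar\sigma$. It then keeps its sign and is multiplied by at most $\beta$ at each step. By induction, $v_j$ has depth $j$, and $y$ is supported on $v_0,\dots,v_{k-1}$. Immediately after the step $r_j$, the component on $v_j$ has sup-norm exactly $r_j$. At the end of the prefix,
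$$r_j\le\|y_{v_j}\|_\infty\le r_j+\sum_{l\ge1}\beta^lr_{j+l}\qquad(0\le j\le k). \tag{5}$$

For $\lambda,b_0,b_1>0$ and $i\in\{0,1\}$, define $\phi_i(r)=(b_i^2/\lambda)\lfloor\lambda r/b_i\rfloor$. For $r\ge0$,
$$\max\{0,\ b_ir-b_i^2/\lambda\}\le\phi_i(r)\le\min\{\lambda r^2,\ b_ir\}. \tag{6}$$
The *heights* of a prefix of length $t$ are $F_i=\sum_{l<t}\phi_i(\rho_l)$.

**Lemma 3.** *There is a block system and a set of good runs, of probability at least $7/8$, with the following property. Any two prefixes of good runs, with endpoints $y,y'$ and $D=\|y-y'\|$, satisfy*
$$F_i-F_i'\le\min\{\lambda D^2,\ 2b_i\sqrt T\,D\}+e_i\qquad(i=0,1).$$
*For a randomized rule, $e_i=2b_i^2/((1-\beta)\lambda)$. For a deterministic rule, $e_i=0$, every run is good, and in addition $\sum_l\rho_l^2-\sum_l\rho_l'^2\le D^2$.*

*Proof.* **Deterministic rules.** Take $n=1$, and index the blocks of depth $j$ by sign strings of length $j$. The successor map appends the sign of $y_v$. All steps are positive, so every run is clean and $v_j$ encodes its first $j$ noise signs.

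Let $k$ be the length of the longest common initial segment of the two sign sequences. Then $\rho_j=\rho_j'$ for $j<k$. For $j>k$, the endpoint $y'$ vanishes on $v_j$. On $v_k$, the two endpoints have opposite signs or one of them vanishes. By (5), $\sum_{j\ge k}\rho_j^2\le D^2$. The claims follow from (6) and Cauchy–Schwarz.

**Randomized rules.** Take $n=8T^2$, so that a run is clean with probability at least $15/16$. The reference gradients have norm at most $\sigma$. Hence there is an $R$, independent of the block system, such that $\max_{t\le T}\|x_t\|\le R$ with probability at least $15/16$. Call a run good if both events hold. By (5), all its $\rho_t$ are at most $R$.

Index the blocks of depth $j$ by pairs $(F_0,F_1)$, where $F_i$ is a sum of $j$ values of $\phi_i$ on $[0,R]$. There are finitely many such pairs. The successor map adds $\phi_i(\min\{\|y_v\|_\infty,R\})$ to $F_i$. On a good run, the index of $v_j$ is thus the pair of heights after $j$ positive steps.

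Given two prefixes, let $j$ be the largest depth with $v_j=v_j'$. Their heights after $j$ positive steps agree, and their deeper blocks are distinct. Put
$$D_1^2=\sum_{l>j}r_l^2,\qquad D_2^2=\|y_{v_j}-y'_{v_j}\|^2+\sum_{l>j}r_l'^2.$$
By (5), $D_1^2+D_2^2\le D^2$. Again by (5), and by Cauchy–Schwarz,
$$r_j-r_j'\le\|y_{v_j}-y'_{v_j}\|+\sum_{l\ge1}\beta^lr'_{j+l}\le\min\{\sqrt T,(1-\beta)^{-1/2}\}\,D_2.$$
Now (6) gives
$$F_i-F_i'\le\min\{\lambda D_1^2,\ b_i\sqrt T D_1\}+b_i(r_j-r_j')+b_i^2/\lambda.$$
The bound linear in $D$ follows directly. For the quadratic bound, use
$$b_i(1-\beta)^{-1/2}D_2\le\lambda D_2^2+\frac{b_i^2}{4(1-\beta)\lambda}.\qquad∎$$

### A.3 Proofs of the Theorems

**Parameters.** For Theorem 1, set $J=\Delta L/(256\mu\sqrt N)$. For Theorem 3, let $J$ be the smaller of this number and $\bar\sigma\sqrt{1-\beta}/8$. Define
$$\lambda=\frac{J\mu\sqrt N}\Delta\le\frac L{256},\qquad T=\Big\lfloor\frac{J^2}{192\mu^2}\Big\rfloor,\qquad b_0=2\mu,\qquad b_1=\frac J{4\sqrt N},\qquad H=\frac{J^2}{32\lambda}.$$
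In each case, $J^2/(192\mu^2)$ is at least the claimed lower bound for a suitable $c$. It therefore suffices to construct an instance on which, with probability at least $1/2$, none of $x_0,\dots,x_T$ is $\epsilon$-stationary. If $T=0$, the claim already follows from $\mathcal T\ge1$, so assume $T\ge1$. Our assumptions give $2/(1-\beta)\le\sigma/\epsilon\le\sqrt N$, and hence also $2/(1-\beta)\le N/2$.

**The objective.** Take the block system of Lemma 3. Apply Lemma 1 to the endpoints and heights $F_i$ of all prefixes of good runs. This gives $h_0$, for which we use the cap $\infty$, and $h_1$, for which we use the cap $H$. The sum $h=h_0+h_1$ is $(L/16)$-smooth, and the empty prefix shows that $h(0)=0$.

The function $h_0$ is $8\mu\sqrt T$-Lipschitz. Since $h_1$ is $8\lambda$-smooth with values in $[0,H]$, we have $\|\nabla h_1\|^2\le16\lambda H$. Using $\mu\sqrt N\ge2\epsilon$,
$$\|\nabla h\|\le8\mu\sqrt T+4\sqrt{\lambda H}\le2J\le\frac{\Delta L}{256\epsilon}.$$
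Let $f$ and $U$ be given by Lemma 2.

**The reference run stays in $U$.** Let $\mathcal G$ be the event that the run is good and, if $N\le T$, that $\sum_{l<N}\rho_l\ge\Delta/(2\mu)$. By (4) and Lemma 3, $\Pr(\mathcal G)\ge5/8$. On $\mathcal G$, Lemma 1 with (3) and (6) yields, for $t\le T$,
$$2\epsilon s_t-h_0(y_t)\le\frac{4\mu^2}\lambda\Big(t+\frac2{1-\beta}\Big). \tag{7}$$

If $t\le\min\{N,T\}$, the right side is at most $8\mu^2\sqrt{NT}/\lambda\le8\Delta/\sqrt{192}\le\Delta$. So $x_t\in U$.

If $N\le t\le T$, then
$$\sum_{l<t}\phi_1(\rho_l)\ge\frac{b_1\Delta}{2\mu}-\frac{Nb_1^2}\lambda=2H,\qquad e_1\le\frac{Nb_1^2}{2\lambda}=H.$$
Thus $h_1(y_t)=H$. This is the maximum of $h_1$, so $\nabla h_1(y_t)=0$. The right side of (7) is at most $6\mu^2T/\lambda\le H$, and again $x_t\in U$.

**Proof of Theorem 1.** Use the oracle $\nabla f+\zeta$, which satisfies (Bounded-Noise). Since $e_0=e_1=0$, we have $\nabla h(y_t)=0$ along the reference run. On $\mathcal G$, induction on $t$ shows that the actual run equals the reference run through time $T$. It therefore stays in $U$. ∎

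**Proof of Theorem 3.** Let $\pi(y)=\min\{1,\|\nabla h(y)\|^2/\bar\sigma^2\}$, and let $\omega$ be an independent uniform variable on $[0,1]$. Use the oracle
$$g=\nabla f(x)+\zeta(x,\xi)+\Big(\frac{\mathbf 1\{\omega<\pi(y)\}}{\pi(y)}-1\Big)\nabla h(y),$$
where the last term is zero if $\pi(y)=0$. It is unbiased, with variance at most $2\bar\sigma^2\le\sigma^2$. If $x\in U$ and $\omega\ge\pi(y)$, it returns $-\epsilon u+\zeta$.

On $\mathcal G$, Lemma 1 gives $\|\nabla h_i(y_t)\|^2\le48b_i^2/(1-\beta)$, and $\nabla h_1(y_t)=0$ for $t\ge N$. Hence
$$\sum_{t<T}\pi(y_t)\le\frac{96(Tb_0^2+Nb_1^2)}{(1-\beta)\bar\sigma^2}\le\frac{8J^2}{(1-\beta)\bar\sigma^2}\le\frac18.$$
The variables $\omega_t$ are independent of the reference run. So with probability at least $1/2$, the event $\mathcal G$ holds and $\omega_t\ge\pi(y_t)$ for all $t<T$. The actual run then equals the reference run and stays in $U$ through time $T$. ∎

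## Appendix B. Proof of Theorem 2

**Necessity.** Apply Theorem 1 with $\Delta=L_0'=1$ and $N=O(\epsilon^{-4})$. This gives $C_{1/4}(1,L_0)=\Omega(L_0^2)$, so $q\ge2$, which settles the case $p\ge2$. We now show that $q\ge p/(p-1)$ when $1<p<2$. This also excludes $p\le1$, because degrees $(p,q)$ imply degrees $(p',q)$ for every $p'>p$.

Fix $k\ge1$ and $\delta=1/(2k)$. Recall that $\mu^2=\Theta(\epsilon^4/\sigma^2)$. By hypothesis there is a constant $Q$ such that, for each $\Delta'\ge1$ and all small $\epsilon$,
$$\mathcal T(A_\epsilon,\mathcal F_{\rm as}(\Delta',1,L_1,\sigma),\epsilon,\delta)\le Q\Delta'^{\,p}/\mu^2.$$
Put $\lambda=L_0/128$, and define
$$\tau_0=\lambda,\qquad\Delta_j=(\tau_j/Q)^{1/p},\qquad\tau_{j+1}=\frac{\lambda^2\Delta_j^2}{16\tau_j}.$$
Then $\tau_j=\Theta(L_0^{q_j})$, where $q_0=1$ and $q_{j+1}=2+(2/p-1)q_j$. The exponents $q_j$ increase to $p/(p-1)$. Take $L_0$ large enough that $\tau_0<\dots<\tau_k$ and all $\Delta_j\ge1$. Then take $\epsilon$ small, so that in particular $L_0\ge L_1\epsilon$.

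Use the deterministic block system with horizon $\lceil\tau_k/\mu^2\rceil$, and let $S_t=\sum_{l<t}\rho_l^2$. There are finitely many prefixes. By the last claim of Lemma 3, Lemma 1 applies to the heights $\lambda S_t$ with $e=0$, $H=\infty$ and a large $\Gamma$. It gives $h(y_t)=\lambda S_t$ and $\nabla h(y_t)=0$. Lemma 2 with $\Delta=1$ and the oracle $\nabla f+\zeta$ give an instance on which the rule follows the reference run while that run stays in $U$.

By (3) and Cauchy–Schwarz, $x_t\in U$ whenever $2\mu\sqrt{tS_t}\le1+\lambda S_t$. This holds if $\mu^2t\le\lambda$, and it also holds if $\mu^2t\le\lambda^2S_t/4$.

For each $j<k$, apply (4) with gap $\Delta_j$ and $N=\lfloor\tau_j/\mu^2\rfloor$. With probability at least $1-\delta$, we get $S_t\ge\Delta_j^2/(4\tau_j)$ whenever $\mu^2t\ge\tau_j$. In that event, $x_t\in U$ for $\tau_j\le\mu^2t\le\tau_{j+1}$. By a union bound, with probability at least $1/2$ the run stays in $U$ up to time $\tau_k/\mu^2$. Thus $C_{1/4}(1,L_0)=\Omega(L_0^{q_k})$, and $q\ge q_k$ for every $k$.

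**Attainment.** Let $q>2$ and $1/p+1/q=1$. Use
$$x_{t+1}=x_t-\tfrac12a_t\hat g_t,\qquad a_t=\frac{\epsilon^2}{\sigma^2}\Big(1+\frac{t\epsilon^4}{\sigma^2}\Big)^{-1/q}.$$
For small $\epsilon$, Lemma 4 below applies. Summing (8) up to the first $\epsilon$-stationary iterate shows that the probability of finding none in $T$ queries is at most
$$\frac{8\big(\Delta+L_0\sigma^2\sum_{t<T}a_t^2\big)}{\epsilon^2\sum_{t<T}a_t}.$$
Take $T=\lceil\tau\sigma^2/\epsilon^4\rceil$ with $\tau\ge1$. Then $\epsilon^2\sum_t a_t\ge\tau^{1/p}/2$ and $\sigma^2\sum_t a_t^2=O(\tau^{1-2/q})$, with a constant depending on $q$. The failure probability is $O(\Delta\tau^{-1/p}+L_0\tau^{-1/q})$. Hence $C_\delta(\Delta,L_0)=O(\Delta^p+L_0^q)$ for $\Delta,L_0\ge1$. ∎

## Appendix C. Proofs of Theorem 4 and Corollary 1

**Lemma 4.** *Suppose $aG(L_0/\sigma+L_1)\le1/32$ and $\|\nabla f(x)\|\ge\epsilon$. Put $\nu=\min\{\|\nabla f(x)\|,G\}$ and $P=\nu\|\nabla f(x)\|$, so that $P\ge\epsilon^2$. Let $x^+=x-\theta a\hat g$, where $\theta=1/2$ or $\theta$ is uniform on $[0,1]$. Then*
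$$\mathbb E[f(x)-f(x^+)]\ge aP/8-a^2L_0\sigma^2. \tag{8}$$
*For uniform $\theta$, the left side equals $a\,\mathbb EZ$. In that case there is also a random variable $Y\le Z$ with $\mathbb EY^2\le C\sigma^2(\sigma^2+P)$, which satisfies $\mathbb EY\ge0$ if $aL_0\sigma^2\le\epsilon^2/16$.*

*Proof.* Write $\nabla=\nabla f(x)$, $\nabla^+=\nabla f(x^+)$, $\zeta=g-\nabla$ and $\zeta'=g'-\nabla^+$.

**Clipping.** These estimates are standard (see Koloskova et al., 2023). Projection is nonexpansive, so $\hat g$ lies within $\|\zeta\|$ of $\nu\nabla/\|\nabla\|$. Hence $(\mathbb E\|\hat g\|^2)^{1/2}\le\nu+\sigma$.

If $\|\nabla\|\ge2\sigma$, the same fact gives $\langle\nabla,\mathbb E\hat g\rangle\ge\|\nabla\|(\nu-\sigma)\ge P/2$. Otherwise $\|\nabla\|\le G/2$, and
$$\|\mathbb E\hat g-\nabla\|\le\mathbb E(\|\zeta\|-G/2)_+\le\frac{\sigma^2}{2G}\le\frac\epsilon2.$$
So $\langle\nabla,\mathbb E\hat g\rangle\ge P/2$ in this case too.

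**Descent.** For $z\in[0,1]$, let $\chi(z)=\mathbb E\langle\nabla f(x-za\hat g),\hat g\rangle$. Since $aG\le1/L_1$,
$$\chi(z)\ge P/2-2a(L_0+L_1\|\nabla\|)(\nu^2+\sigma^2)\ge P/4-2aL_0\sigma^2.$$
The last step uses that each of $2aL_0\nu^2$, $2aL_1\|\nabla\|\nu^2$ and $2aL_1\|\nabla\|\sigma^2$ is at most $P/16$. For the third of these, note that $\sigma^2\le G\nu$.

Given $\theta$, the expected decrease of $f$ is $a\int_0^\theta\chi(z)\,dz$. Since $\mathbb E\theta=1/2$, this proves (8). For uniform $\theta$, Fubini's theorem shows that the expected decrease is $a\int_0^1(1-z)\chi(z)\,dz=a\,\mathbb EZ$.

**The variable $Y$.** We have $\|\nabla^+-\nabla\|\le(\sigma+\|\nabla\|)/32$. If $\nu<20\sigma$, then $\nu=\|\nabla\|$, and we take $Y=Z$. Its second moment is at most $\mathbb E[\|\hat g\|^2(\|\nabla^+\|^2+\sigma^2)]\le C\sigma^4$. The claim about its mean follows from (8).

Now let $\nu\ge20\sigma$, so that $\|\nabla^+-\nabla\|\le\|\nabla\|/16$.

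- If $\|\zeta\|\le\|\nabla\|/4$, then $\langle\nabla^+,g\rangle\ge\frac{43}{64}\|\nabla\|^2$ and $\min\{1,G/\|g\|\}\ge\frac45\nu/\|\nabla\|$. Hence $\langle\nabla^+,\hat g\rangle\ge\nu^2/2$.
- If $\|\zeta\|>\|\nabla\|/4$, then $\|\nabla\|\|\hat g\|\le5\nu\|\zeta\|$, both when $\nu=\|\nabla\|$ and when $\nu=G$. Hence $\langle\nabla^+,\hat g\rangle\ge-6\nu\|\zeta\|\ge\nu^2/2-8\nu\|\zeta\|$.

In both cases $\langle g',\hat g\rangle\ge10\nu\sigma-V$, where $V=8\nu\|\zeta\|+\|\zeta'\|\|\hat g\|$. Moreover, $\mathbb E[V^2\mid\theta]^{1/2}\le10\nu\sigma$. So $Y=(1-\theta)(10\nu\sigma-V)$ satisfies $Y\le Z$, $\mathbb EY\ge0$ and $\mathbb EY^2\le200\sigma^2P$. ∎

**Proof of Theorem 4.** The assumption on $N$ makes Lemma 4 applicable to every $a_k$. For the analysis, we freeze the process at its first $\epsilon$-stationary iterate. Let $\mathcal E_k$ be the expectation of $f-\inf f$ at the start of stage $k$, and let $\Pi_k$ be the expected sum of $P$ over the rounds played in that stage. Whether a round is played depends only on earlier rounds. Summing (8) over a stage of at most $n_k$ rounds gives
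$$\mathcal E_{k+1}+a_k\Pi_k/8\le\mathcal E_k+a_k^2L_0\sigma^2n_k. \tag{9}$$

Call stage $k$ *safe* if $a_kL_0\sigma^2\le\epsilon^2/16$, and put $T_0=\Delta L_0\sigma^2/\epsilon^4\le T_*$. Stage $0$ is safe exactly when $T_0\le N$, and stage $k\ge1$ exactly when $T_0\le2^{k-1}KN$. In a safe stage the right side of (8) is at least $a_k\epsilon^2/16$, so
$$\mathbb E[\text{number of rounds played in stage }k]\le\frac{16\mathcal E_k}{a_k\epsilon^2}. \tag{10}$$
The constant $B$ will be an integer with $B\ge4096$.

**Part (a).** If $T_0\le N$, then (10) bounds the expected length of stage $0$ by $256N\le n_0/16$. If $N<T_0\le KN$, then (9) gives
$$\mathcal E_1\le\Delta+\frac{B\Delta T_0}{256N}\le\frac{B\Delta T_0}{128N}. \tag{11}$$
By (10), the expected length of stage $1$ is then at most $2BKT_0$. Markov's inequality completes both cases.

**Part (b).** We prove by induction that
$$\mathcal E_k\le a_kn_k\epsilon^2/256. \tag{12}$$
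The right side equals $B\Delta/4096$ for $k=0$ and $BK\Delta/4096$ for $k\ge1$. In particular, (12) holds for $k=0$.

Suppose it holds up to $k$. Then (9) gives $\Pi_k\le3n_k\sigma^2$. By Lemma 4, the variables $Y$ of stage $k$ satisfy
$$\mathbb E\sum Y^2\le C_1^2\sigma^4n_k \tag{13}$$
for a universal constant $C_1$ that does not depend on $B$. This is the constant used in the stopping test.

Before the last round of the stage, the sum of the values of $Z$ is at least $-4C_1\sigma^2\sqrt{n_k}$. The last round contributes at least $-(\sum Y^2)^{1/2}$. By Lemma 4 and (13),
$$\mathcal E_{k+1}=\mathcal E_k-a_k\mathbb E\sum Z\le\mathcal E_k+5C_1a_k\sigma^2\sqrt{n_k}.$$
The assumption $T_\sigma\le K^2N$ gives $a_0\sigma^2\sqrt{n_0}\le\sqrt BK\Delta/16$, and we have $\sum_{j\ge0}a_j\sqrt{n_j}\le5a_0\sqrt{n_0}$. Therefore $\mathcal E_{k+1}\le(1+2C_1\sqrt B)K\Delta$. Choosing $B$ with $1+2C_1\sqrt B\le B/4096$ closes the induction.

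Now let $k$ be the first safe stage. By (10) and (12), it plays all $n_k$ rounds with probability at most $1/16$. Its variables $Y\le Z$ have nonnegative conditional means. Kolmogorov's inequality, applied to the centered partial sums of $Y$, and (13) show that the test ends the stage with probability at most $1/16$. Outside these two events, an $\epsilon$-stationary iterate is reached by the end of stage $k$.

It remains to count rounds, each of which uses two queries.

- If $k=0$, there are at most $BN$ rounds.
- If $k\ge2$, then $T_0>2^{k-2}KN$, so there are at most $BN+2n_k\le BN+4BKT_0$ rounds.
- If $k=1$, then (10) and (11) show that stage $1$ exceeds $32BKT_0$ rounds with probability at most $1/16$.

In every case, $C(N+KT_*)$ queries suffice with probability at least $13/16$. ∎

**Proof of Corollary 1.** Put $T_\ell=\Delta\ell\sigma^2/\epsilon^4$ and $\varrho=T_\sigma/T_\ell=\sigma^2/(\Delta\ell)$. For small $\epsilon$, the class with $L_0=z\ell$ and $z\in[1,\kappa]$ has $zT_\ell\le T_*\le2zT_\ell$.

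For the upper bounds, take $N=\lceil KT_\ell\rceil$, which meets the condition on $N$ in Theorem 4 when $\epsilon$ is small. Part (a) applies with $K=\lceil2\sqrt\kappa\rceil$, and part (b) with $K=\lceil\varrho^{1/3}\rceil$. Each gives price $O(K)$. The rule $A_{\rm det}$ has bounded steps, so it also qualifies as a randomized rule.

For the lower bounds, let $A$ have finite price $\mathsf P$. A rule of the form (1) never moves a coordinate whose stochastic gradients have all been zero. For such algorithms and small $\epsilon$, the proof of Theorem 1 of Arjevani et al. (2023) gives an $L_0$-smooth instance with gap at most $\Delta$ and variance at most $\sigma^2$ on which, with probability at least $1/2$, none of the first $c\Delta L_0\sigma^2\epsilon^{-4}$ iterates is $\epsilon$-stationary. Hence $\mathsf P\ge c$.

For small $\epsilon$, we may therefore apply our lower bounds with $L_0'=\ell$ and $N=\lceil2\mathsf PT_\ell\rceil$. Theorem 1 at $z=\kappa$ gives $\mathsf P\kappa=\Omega(\kappa^2/\mathsf P)$, so $\mathsf P=\Omega(\sqrt\kappa)$ for deterministic rules. For randomized rules, Theorem 3 gives $\mathsf Pz=\Omega(\min\{z^2/\mathsf P,\varrho\})$. That is,
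$$\mathsf P=\Omega\big(\min\{\sqrt z,\ \varrho/z\}\big)\qquad\text{for all }z\in[1,\kappa].$$
If $\varrho\ge1$, choose $z=\min\{\kappa,\varrho^{2/3}\}$. If $\varrho<1$, the bound $\mathsf P\ge c$ suffices. ∎
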